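# Convergence of the continuous regularized Gauss–Newton method from distant initial guesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing convergence theorems for the regularized Gauss–Newton flow require a small initial error or a small nonlinearity. We remove this requirement for two classes of $C^2$ operators: operators that satisfy a local range invariance condition and are weakly continuous at the solution, and linear operators followed by an immersion. We assume that the initial regularization parameter is small and that an associated unregularized flow tends to the solution. The first class also needs a second-order condition on the null space of the derivative. The error is then bounded by a multiple of the linear Tikhonov bias. If an operator of the first class is injective, has an injective derivative and has convex range, every initial guess is admissible. For noisy data we treat a priori stopping and the discrepancy principle, the latter with an injective derivative in the first class. An example shows that weak continuity cannot be omitted.

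**Key words.** nonlinear ill-posed problems, continuous Gauss–Newton method, global convergence, range invariance, discrepancy principle.

**AMS Subject Classifications:** 65J15, 65J20, 47J06, 58C15

## 1. INTRODUCTION AND MAIN RESULTS

We study the equation

$$F(u)=f, \tag{1.1}$$

where $H_1,H_2$ are real Hilbert spaces, $D\subset H_1$ is open and $F\in C^2(D,H_2)$. Let $y\in D$ be a solution and put $A:=F'(y)$. The range of $A$ need not be closed, and the available data $f_\delta$ satisfy only $\|f-f_\delta\|\le\delta$. The continuous regularized Gauss–Newton method is

$$\dot u=-[F'(u)^*F'(u)+\varepsilon(t)I]^{-1}\,[F'(u)^*(F(u)-f_\delta)+\varepsilon(t)(u-u_0)],\qquad u(0)=u_0\in D. \tag{1.2}$$

We denote its solution by $u_\delta$, or by $u$ for exact data. Fix $c\in(0,1)$. A *schedule* is a positive function $\varepsilon\in C^1[0,\infty)$ with

$$0\le-\dot\varepsilon\le c\,\varepsilon,\qquad \lim_{t\to\infty}\varepsilon(t)=0. \tag{1.3}$$

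We always assume

$$0\ne w:=u_0-y\in N(A)^\perp. \tag{1.4}$$

Then the bias of linear Tikhonov regularization,

$$r(t):=\|\varepsilon(t)(A^*A+\varepsilon(t)I)^{-1}w\|,$$

tends to zero. It is $O(\varepsilon(t)^\nu)$ and $O(|\ln\varepsilon(t)|^{-p})$, respectively, under the source conditions

$$w=(A^*A)^\nu v,\qquad 0<\nu\le1, \tag{1.5}$$

$$w=(-\ln(\omega A^*A))^{-p}v,\qquad p>0,\quad 0<\omega\|A\|^2\le 1/e, \tag{1.6}$$

with $v\in H_1$; see [4, 6].

Kaltenbacher, Neubauer and Ramm [12, Theorem 1.1], continuing [1], obtained these rates in three situations. In the first, $F'$ is Lipschitz continuous, $\nu\ge\frac12$ and $v$ is small. The other two cover weak source conditions and the absence of any. One assumes $F'(\bar u)=F'(u)R(\bar u,u)$ with $\|R-I\|\le C_R\|\bar u-u\|$ and requires, among other things, $2C_R\|w\|+c<1$. The other assumes $F'(\bar u)=R(\bar u,u)F'(u)$ with $\|R-I\|$ small on a ball containing $u_0$ and $y$.

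Later work treats general source conditions for a simplified flow [14]. For the discrete method of [2] and its variants, it covers the discrepancy principle [8, 9], cone conditions in Banach spaces [7, 13], and range invariance for boundary measurements [10, 11]. These results on Newton-type methods still need a small initial error, or a small nonlinearity on a set containing the iterates. Global results are available for the Newton flow of a well-posed equation [18], for a different flow when $F$ is monotone [17], and for a gradient method under a small source element with $\nu=\frac12$ [16]. We know of no general theorem for (1.2) that allows both a distant initial guess and the absence of a source condition.

We prove such a theorem in two cases, which correspond to the last two situations of [12].

**Case (i).** The set $D$ is connected, and each of its points is the centre of an open ball $U\subset D$ on which

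$$F'(\bar u)=F'(u)R(\bar u,u),\qquad \|R(\bar u,u)-I\|\le C_U\|\bar u-u\|\qquad(u,\bar u\in U). \tag{1.7}$$

The constants $C_U$ are arbitrary; $C_R$ denotes the one at $y$. For sequences in some neighbourhood of $y$,

$$u_j\rightharpoonup y\quad\Longrightarrow\quad F(u_j)\rightharpoonup f. \tag{1.8}$$

This follows from weak sequential closedness of $F$ on a closed ball around $y$, a standard hypothesis in Tikhonov regularization. Finally, the solution of

$$\dot{\hat u}=-F'(\hat u)^\dagger(F(\hat u)-f)-\operatorname{Proj}_{N(F'(\hat u))}(\hat u-u_0),\qquad \hat u(0)=u_0, \tag{1.9}$$

exists in $D$ for all $t\ge0$ and tends to $y$. Here $\dagger$ denotes the Moore–Penrose inverse. Although this inverse may be unbounded, the right-hand side of (1.9) is well defined and locally Lipschitz (Lemma 2.2). We define a bounded selfadjoint operator $S$ (Lemma 2.3) and a number $\gamma$ by

$$(Sh,k):=(w,A^\dagger F''(y)(h,k)),\qquad \gamma:=\min\Big\{1,\ \inf_{h\in N(A),\,\|h\|=1}\big(1+(Sh,h)\big)\Big\}. \tag{1.10}$$

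The inequality $\gamma>0$ is the usual second-order sufficient condition for $y$ to be a locally nearest solution to $u_0$. If $A$ is injective, then $\gamma=1$.

**Case (ii).** We have $F=G\circ L$ and $D=L^{-1}(\Omega)$. Here $L$ is a bounded linear operator from $H_1$ onto a dense subspace of a Hilbert space $Z$, the set $\Omega\subset Z$ is open, $G\in C^2(\Omega,H_2)$, and each $G'(\zeta)$ is bounded below. The solution of

$$\dot{\hat\zeta}=-G'(\hat\zeta)^\dagger(G(\hat\zeta)-f),\qquad \hat\zeta(0)=Lu_0, \tag{1.11}$$

exists in $\Omega$ for all $t\ge0$ and tends to $Ly$. We put $\gamma:=1$.

We begin with exact data.

**Theorem 1.1.** *Assume (1.4), case (i) or (ii), and $c<\gamma$. There is $\varepsilon_*>0$ such that, for every schedule with $\varepsilon(0)\le\varepsilon_*$, problem (1.2) with exact data has a unique solution $u:[0,\infty)\to D$, and*

$$\|u(t)-y\|\le C\,r(t)\qquad(t\ge0) \tag{1.12}$$

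*with $C$ independent of $t$. In particular $u(t)\to y$. If $A$ is injective, or in case (ii), then also*

$$1\le\liminf_{t\to\infty}\frac{\|u(t)-y\|}{r(t)}\le\limsup_{t\to\infty}\frac{\|u(t)-y\|}{r(t)}\le\frac1{1-c}. \tag{1.13}$$

**Remark 1.2.** No bound is imposed on $\|w\|$, on a source element, or on the nonlinearity constants. The inequality $2C_R\|w\|+c<1$ of [12] implies both the convergence of (1.9) and $c<\gamma$; see Remark 3.1. In exchange we need $\varepsilon(0)\le\varepsilon_*$, where $\varepsilon_*$ depends on $F,y,u_0,c$ and is not explicit. Also, case (ii) asks for more structure than its local counterpart in [12], and we do not extend the situation with only a Lipschitz derivative.

In case (ii), the hypothesis on (1.11) holds for every $u_0\in D$ if $G$ is a diffeomorphism onto a convex open subset of $H_2$. Indeed, then $\hat\zeta(t)=G^{-1}(f+e^{-t}(F(u_0)-f))$. Case (i) has a similar criterion.

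**Corollary 1.3.** *Let $D$ be connected, let (1.7) and (1.8) hold, and let $F$ and $A$ be injective. If the segment $[f,F(u_0)]$ lies in $F(D)$, then case (i) holds with $\gamma=1$. Thus, if $F(D)$ is convex, Theorem 1.1 applies to every $u_0\in D\setminus\{y\}$. This is so, for every $y\in D$, in the following problems.*

(a) *Autoconvolution: $F(u)(s)=\int_0^su(s-s')u(s')\,ds'$, with $D=\{u\in H^1(0,1):u(0)>0\}$ and $H_2=L^2(0,1)$.*

(b) *The inverse Sturm–Liouville problem: $F(u)=(\mu_n(u)/n^2-\pi^2)_{n\ge1}\in\ell^2$, where $\mu_n(u)$ are the Dirichlet eigenvalues of $-d^2/ds^2+u$ and $D=H_1=\{u\in L^2(0,1):u(s)=u(1-s)\}$.*

(c) *Potential identification: $F(u)=\phi\in L^2(\mathcal O)$, where $-\Delta\phi+u\phi=g$ in a smooth bounded domain $\mathcal O\subset\mathbb R^d$, $d\le3$, with $0\le g\in L^2$ and fixed smooth positive Dirichlet data. Here $D\subset L^2(\mathcal O)$ consists of the potentials admitting a solution $\phi\in H^2$ that is positive on $\overline{\mathcal O}$.*

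For noisy data, the proof of Theorem 1.1 yields the following estimate. Its last assertion shows that $\varepsilon_*$ need not be known.

**Corollary 1.4.** *Under the assumptions of Theorem 1.1, let $c<\beta<\gamma$. There are $\varepsilon_*,\sigma,C>0$ such that, for every schedule with $\varepsilon(0)\le\varepsilon_*$, the solution $u_\delta$ exists on $I_\delta:=\{t\ge0:\delta\le\sigma\sqrt{\varepsilon(t)}\}$ and satisfies there*

$$\|u_\delta(t)-y\|\le C\Big(\frac{e^{-\beta t}}{\sqrt{\varepsilon(0)}}+r(t)+\frac{\delta}{\sqrt{\varepsilon(t)}}\Big). \tag{1.14}$$

*As $\delta\to0$, stopping at $\varepsilon(t_\delta)=\delta^{2/(2\nu+1)}$ gives the error $O(\delta^{2\nu/(2\nu+1)})$ under (1.5). Stopping at $\varepsilon(t_\delta)=\delta$ gives convergence, with error $O(|\ln\delta|^{-p})$ under (1.6). These conclusions hold for a fixed schedule, and also for schedules with $\varepsilon(0)=1/|\ln\delta|$.*

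The discrepancy principle needs no information about smoothness.

**Theorem 1.5.** *Make the assumptions of Theorem 1.1, with $A$ injective in case (i). Fix a schedule with $\varepsilon(0)$ sufficiently small, and any $\tau>1$. For all small $\delta>0$ there is a first time $t_\delta$ with*

$$\|F(u_\delta(t_\delta))-f_\delta\|\le\tau\delta,$$

*and $u_\delta(t_\delta)\to y$ as $\delta\to0$. The error is $O(\delta^{2\nu/(2\nu+1)})$ under (1.5) with $\nu\le\frac12$, and $O(|\ln\delta|^{-p})$ under (1.6).*

The next result shows that (1.8) cannot be dropped and that the segment condition is close to necessary.

**Proposition 1.6.** (a) *There is a quadratic operator on $D=H_1$ with the following properties. Both $F$ and $A$ are injective, $F(D)$ is convex, and (1.7) holds on all of $H_1$ with $C_R=1$. For every $\eta>0$ there is $u_0$ with $\|w\|<1+\eta$, satisfying (1.6) for all $p$, such that $u(t)$ tends to $y$ for no schedule.*

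(b) *Let $D$ be connected and let (1.7) hold. Let $V\subset D$ be a closed bounded convex set on which $F$ is weakly sequentially continuous and (1.7) holds with a single constant. If the exact-data trajectories stay in $V$ for all time for a sequence of schedules with $\varepsilon_j(0)\to0$, then $[f,F(u_0)]\subset F(V)$.*

The proof of Theorem 1.1 has two stages. First the trajectory follows the unregularized flow for a finite time. In case (i) it then arrives near $y$, where the penalty centred at the distant point $u_0$ creates a linear term whose norm can be as large as $C_R\|w\|$. The local theory absorbs this term by a closeness condition. We show that weak continuity makes $S$ compact, so that only the part of this term in $N(A)$ survives as $\varepsilon\to0$.

Several ingredients are known. The comparison with $r(t)$ and the resolvent identity behind (2.6) are used in [12]. The factorization of range invariant operators appears in [3, 10]. It is classical that Newton flows lift segments (see [18]) and that weakly continuous quadratic forms are compact (see [5]). The use of a second regularization parameter in the proof of Theorem 1.5 follows [9].

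## 2. AUXILIARY RESULTS

For $u\in D$ and $\varepsilon>0$ write

$$x:=u-y,\qquad B:=F'(u),\qquad E:=F(u)-f-Bx,$$

$$T:=B^*B+\varepsilon I,\qquad P_\varepsilon(u):=\varepsilon T^{-1},\qquad Q:=\varepsilon(BB^*+\varepsilon I)^{-1}.$$

Let $P_0(u)$ be the orthogonal projector onto $N(B)$, and let $P_\varepsilon:=P_\varepsilon(y)$ for $\varepsilon\ge0$. Equation (1.2) is equivalent to

$$\dot x=-x+P_\varepsilon(u)w-T^{-1}B^*(E+f-f_\delta). \tag{2.1}$$

Applying $B$, we find that the residual $z:=F(u)-f_\delta$ satisfies

$$\dot z=-z+Q(f-f_\delta)+BP_\varepsilon(u)w+QE. \tag{2.2}$$

We also use

$$r_\varepsilon:=\|P_\varepsilon w\|,\qquad \tilde r_\varepsilon:=\|AP_\varepsilon w\|,\qquad b_\varepsilon:=(P_\varepsilon w,w)^{1/2}=(r_\varepsilon^2+\tilde r_\varepsilon^2/\varepsilon)^{1/2},$$

and write $r,\tilde r,b$ for their values along a schedule. For the linearized equation with exact data, the error is

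$$\ell(t):=e^{-t}w+\int_0^te^{-(t-s)}P_{\varepsilon(s)}w\,ds.$$

The symbol $D^+$ denotes the upper right derivative.

**Lemma 2.1.** *The operators $P_\varepsilon(u)$, $I-P_\varepsilon(u)$ and $Q$ have norm at most one, $QB=BP_\varepsilon(u)$, and*

$$\|T^{-1}B^*\|\le\frac1{2\sqrt\varepsilon},\qquad \|BP_\varepsilon(u)h\|^2\le\varepsilon\,(P_\varepsilon(u)h,h). \tag{2.3}$$

*As $\varepsilon\to0$, $P_\varepsilon(u)\to P_0(u)$ strongly and $b_\varepsilon\to0$.*

*Let $\varphi$ be one of $r$, $\tilde r$, $\sqrt\varepsilon\,b$, and let $\beta>c$. Then $\varphi$ is positive and nonincreasing, $e^{-\beta t}=o(\varphi(t))$, and*

$$\int_0^te^{-\beta(t-s)}\varphi(s)\,ds\le\frac{\varphi(t)}{\beta-c}.$$

*If $\varphi$ in the integrand is replaced by a locally bounded function that is $o(\varphi)$, the integral is $o(\varphi(t))$. Finally, for all $\alpha>0$,*

$$r(t)\le\|\ell(t)\|\le\frac{r(t)}{1-c}+e^{-t}\|w\|,\qquad \|P_\alpha\ell(t)\|\le r_\alpha. \tag{2.4}$$

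**Proof of Lemma 2.1.** The assertions of the first paragraph follow from the spectral theorem and (1.4).

The squares of the three functions $\varphi$ are the integrals of $\varepsilon^2/(\varepsilon+\lambda)^2$, $\lambda\varepsilon^2/(\varepsilon+\lambda)^2$ and $\varepsilon^2/(\varepsilon+\lambda)$ against the spectral measure of $A^*A$ and $w$. For each integrand, the derivative of its logarithm with respect to $\ln\varepsilon$ lies in $[0,2]$. Hence

$$0<\varphi(t)\le\varphi(s)\le e^{c(t-s)}\varphi(t)\qquad(s\le t).$$

This gives the assertions on $\varphi$; for the one on $o(\varphi)$, split the integral at a large fixed time.

Put $\pi_t(\lambda)=\varepsilon(t)/(\varepsilon(t)+\lambda)$. Then $\ell(t)=m_t(A^*A)w$, where $m_t=e^{-t}+\int_0^te^{-(t-s)}\pi_s\,ds$. Since $\pi_t\le m_t\le\min\{1,e^{-t}+\pi_t/(1-c)\}$, we get (2.4). $\square$

We shall use the following consequence of the Riesz theorem: $g=B\xi$ for some $\xi$ with $\|\xi\|\le m$ if and only if $|(g,v)|\le m\|B^*v\|$ for all $v$. We call it the range criterion.

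**Lemma 2.2.** *Let $D$ be connected and let (1.7) hold. For $u,\bar u\in U$ and $\varepsilon\ge0$,*

$$F(\bar u)-F(u)=F'(u)(\bar u-u+\xi)\quad\text{for some }\xi\text{ with }\|\xi\|\le\tfrac12C_U\|\bar u-u\|^2, \tag{2.5}$$

$$\begin{aligned}P_\varepsilon(\bar u)-P_\varepsilon(u)={}&P_\varepsilon(\bar u)(I-R(\bar u,u)^*)(I-P_\varepsilon(u))\\&+(I-P_\varepsilon(\bar u))(R(u,\bar u)-I)P_\varepsilon(u).\end{aligned} \tag{2.6}$$

*In particular $\|P_\varepsilon(\bar u)-P_\varepsilon(u)\|\le2C_U\|\bar u-u\|$. The vector $q(u):=F'(u)^\dagger(F(u)-f)$ is defined on all of $D$ and satisfies $F'(u)q(u)=F(u)-f$. The fields*

$$\Phi_\varepsilon(u):=-(I-P_\varepsilon(u))q(u)-P_\varepsilon(u)(u-u_0)$$

*are locally Lipschitz, uniformly in $\varepsilon\ge0$, and $\Phi_\varepsilon\to\Phi_0$ uniformly on compact subsets of $D$.*

With this notation, (1.9) reads $\dot{\hat u}=\Phi_0(\hat u)$, and (1.2) reads $\dot u=\Phi_\varepsilon(u)+T^{-1}B^*(f_\delta-f)$.

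**Proof of Lemma 2.2.** Integrating (1.7) along the segment from $u$ to $\bar u$ gives

$$|(F(\bar u)-F(u)-B(\bar u-u),v)|\le\tfrac12C_U\|\bar u-u\|^2\|B^*v\|.$$

The range criterion yields (2.5). Let $\bar B,\bar T$ be the operators belonging to $\bar u$. For $\varepsilon>0$, (2.6) follows by inserting (1.7) into

$$\bar T^{-1}-T^{-1}=\bar T^{-1}[(B-\bar B)^*B+\bar B^*(B-\bar B)]T^{-1}.$$

Taking strong limits gives the case $\varepsilon=0$.

Suppose that $F(u)-f$ is in the range of $F'(u)$ at one point $u\in U$. By (2.5) and (1.7), the same holds at every $\bar u\in U$, and

$$q(\bar u)=(I-P_0(\bar u))R(u,\bar u)\,[q(u)+\bar u-u+\xi]. \tag{2.7}$$

The set of such points is therefore open and closed in $D$. It contains $y$, so it equals $D$.

By (2.7), $q$ is bounded on $U$. Subtracting $q(u)=(I-P_0(u))q(u)$ from (2.7) then shows that $q$ is Lipschitz on $U$. Hence the $\Phi_\varepsilon$ are uniformly Lipschitz on $U$. They converge pointwise by Lemma 2.1, and therefore uniformly on compact sets. $\square$

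**Lemma 2.3.** *Under (1.4) and (1.7), formula (1.10) defines a selfadjoint operator with $\|S\|\le C_R\|w\|$, and*

$$(R(u,y)^*-I)w=Sx+o(\|x\|)\qquad(x\to0). \tag{2.8}$$

*If (1.8) holds, then $S$ is compact.*

**Proof of Lemma 2.3.** For $v\in H_2$ define the selfadjoint operator $S_v$ by $(S_vh,k)=(v,F''(y)(h,k))$. Then

$$(R(u,y)^*-I)A^*v=(F'(u)-A)^*v=S_vx+o(\|x\|).$$

Hence $\|S_v\|\le C_R\|A^*v\|$. By the range criterion, $F''(y)(h,k)$ lies in the range of $A$ and $\|A^\dagger F''(y)(h,k)\|\le C_R\|h\|\|k\|$. So $S$ is well defined, and $\|S-S_v\|\le C_R\|w-A^*v\|$ for every $v$, including $v=0$. Moreover,

$$\limsup_{x\to0}\frac{\|(R(u,y)^*-I)w-Sx\|}{\|x\|}\le2C_R\|w-A^*v\|.$$

By (1.4), $\|w-A^*v\|$ can be made arbitrarily small. This proves (2.8) and reduces the compactness of $S$ to that of each $S_v$.

Let $h_j\rightharpoonup0$ with $\|h_j\|\le1$. As $s\to0$ we have, uniformly in $j$,

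$$(v,F(y+sh_j)-f)=s(v,Ah_j)+\tfrac12s^2(S_vh_j,h_j)+o(s^2).$$

Let first $j\to\infty$, using (1.8), and then $s\to0$. We obtain $(S_vh_j,h_j)\to0$. By scaling and polarization, $(S_vh_j,k_j)\to0$ for any two weakly null sequences. The choice $k_j=S_vh_j$ gives $\|S_vh_j\|\to0$. $\square$

From now on, $\theta=\theta(\|x\|,\varepsilon)$ denotes bounded nonnegative functions that are nondecreasing in both arguments and tend to zero as $(\|x\|,\varepsilon)\to(0,0)$. They may change from line to line, but do not depend on the schedule or on the noise.

**Lemma 2.4.** *In case (i), for $u$ near $y$, equation (2.1) has the form*

$$\dot x=-(I+P_0S)x+P_\varepsilon w+g,\qquad \|g\|\le\theta\|x\|+\delta/\sqrt\varepsilon. \tag{2.9}$$

*If $A$ is injective, then also*

$$\|BP_\varepsilon(u)w+QE\|\le\tilde r_\varepsilon+\theta\sqrt\varepsilon\,\|x\|. \tag{2.10}$$

**Proof of Lemma 2.4.** By (2.5), $E=-B\xi$ with $\|\xi\|\le\frac12C_R\|x\|^2$. Thus $\|T^{-1}B^*E\|\le\|\xi\|$ and $\|QE\|\le\sqrt\varepsilon\|\xi\|$. Rearranging (2.6) gives

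$$P_\varepsilon(u)w=R(y,u)P_\varepsilon w+P_\varepsilon(u)a, \tag{2.11}$$

where

$$a:=(I-R(u,y)^*)(I-P_\varepsilon)w-(R(y,u)-I)P_\varepsilon w.$$

By (2.8),

$$\|a+Sx\|\le o(\|x\|)+2C_Rr_\varepsilon\|x\|\le\theta\|x\|.$$

Since $S$ is compact and $P_\varepsilon\to P_0$ strongly,

$$\|(P_\varepsilon(u)-P_0)S\|\le2C_R\|S\|\|x\|+\|(P_\varepsilon-P_0)S\|\le\theta.$$

Hence $\|P_\varepsilon(u)a+P_0Sx\|\le\theta\|x\|$. Together with $\|(R(y,u)-I)P_\varepsilon w\|\le C_Rr_\varepsilon\|x\|$, this proves (2.9).

If $P_0=0$, then (2.3) gives $\|BP_\varepsilon(u)a\|^2\le\varepsilon\|P_\varepsilon(u)a\|\|a\|\le\theta\varepsilon\|x\|^2$. Applying $B$ to (2.11) and using $BR(y,u)=A$ proves (2.10). $\square$

In case (ii) put

$$M(\zeta):=G'(\zeta)^*G'(\zeta),\qquad q_G(\zeta):=M(\zeta)^{-1}G'(\zeta)^*(G(\zeta)-f),$$

so that (1.11) reads $\dot{\hat\zeta}=-q_G(\hat\zeta)$. The closure of the orbit of $\hat\zeta$ is compact in $\Omega$. It therefore has a closed $\eta$-neighbourhood $\Omega_0\subset\Omega$ on which $G$, $G'$, $G''$, $M^{-1}$ and $q_G'$ are bounded. For $\chi\in Z$ define

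$$k_\varepsilon(\chi):=\inf_{h\in H_1}\big(\|\chi-Lh\|+\sqrt\varepsilon\|h\|\big).$$

These functions are 1-Lipschitz. Since $L$ has dense range, they tend to zero as $\varepsilon\to0$, uniformly on compact sets.

**Lemma 2.5.** *In case (ii) there is $C$ such that, whenever $\zeta=Lu\in\Omega_0$, the velocity in (1.2) satisfies*

$$\|L\dot u+q_G(\zeta)\|+\sqrt\varepsilon\|\dot u\|\le C\big(k_\varepsilon(q_G(\zeta))+\sqrt\varepsilon\|u-u_0\|+\delta\big). \tag{2.12}$$

*If $\|Lx\|\le\eta$, then*

$$\dot x=-x+P_\varepsilon w+g,\qquad \|Lg\|+\sqrt\varepsilon\|g\|\le C\big(\|Lx\|^2+\|Lx\|\tilde r_\varepsilon+\delta\big), \tag{2.13}$$

$$\|BP_\varepsilon(u)w+QE\|\le C(\tilde r_\varepsilon+\|Lx\|^2). \tag{2.14}$$

**Proof of Lemma 2.5.** Write $\|h\|_\varepsilon=\|Lh\|+\sqrt\varepsilon\|h\|$. Since $T=L^*M(\zeta)L+\varepsilon I$, we have $\|LT^{-1/2}\|\le C$ and $\|T^{-1/2}\|\le\varepsilon^{-1/2}$. Consequently

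$$\|T^{-1}L^*\chi\|_\varepsilon\le C\|\chi\|,\qquad \|P_\varepsilon(u)h\|_\varepsilon\le C\sqrt\varepsilon\|h\|. \tag{2.15}$$

For every $h\in H_1$, equation (1.2) gives

$$\dot u+h=P_\varepsilon(u)(h-u+u_0)-T^{-1}L^*\big[M(\zeta)(q_G(\zeta)-Lh)+G'(\zeta)^*(f-f_\delta)\big].$$

Applying (2.15) and taking the infimum over $h$ proves (2.12).

If $\|Lx\|\le\eta$, Taylor's formula for $G$ gives $\|E\|\le C\|Lx\|^2$. Furthermore, $\|LP_\varepsilon w\|\le C\tilde r_\varepsilon$ and

$$P_\varepsilon(u)w-P_\varepsilon w=T^{-1}L^*(M(Ly)-M(\zeta))LP_\varepsilon w.$$

By (2.15), the $\|\cdot\|_\varepsilon$-norm of this difference is at most $C\|Lx\|\tilde r_\varepsilon$. Now (2.13) follows from (2.1), and (2.14) follows from $B=G'(\zeta)L$. $\square$

## 3. PROOF OF THE MAIN RESULTS

**Proof of Theorem 1.1.** We prove (1.14) for $\delta\ge0$, writing $x=u_\delta-y$. Fix $\beta\in(c,\gamma)$. The numbers $\varepsilon_*,\sigma\in(0,1]$ will be decreased finitely many times. All times considered lie in $I_\delta$, and until further notice all constants are independent of the schedule and the noise.

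The right-hand side of (1.2) is locally Lipschitz in $u$, so a unique maximal solution exists. The estimates below keep it in a closed subset of $D$, with bounded velocity on bounded time intervals. It therefore extends to all of $I_\delta$.

*Case (i).* The operators $P_0S$ and $P_0SP_0$ have the same nonzero spectrum. So the spectrum of $I+P_0S$ lies in $[\gamma,\infty)$. For $\beta<\beta'<\gamma$, the formula

$$|h|:=\sup_{t\ge0}e^{\beta't}\|e^{-t(I+P_0S)}h\|$$

defines an equivalent norm with $|e^{-t(I+P_0S)}h|\le e^{-\beta't}|h|$. By (2.9), for sufficiently small $\rho$ and $\varepsilon_*$,

$$D^+|x|\le-\beta|x|+C_1(r+\delta/\sqrt\varepsilon)\qquad\text{whenever }|x|\le\rho. \tag{3.1}$$

Choose $t_0$ with $|\hat u(t_0)-y|\le\rho/4$, and put $d=\|u_\delta-\hat u\|$. The set $K=\hat u([0,t_0])$ is compact. By Lemma 2.2, as long as $d$ stays below a fixed positive number,

$$D^+d\le Cd+\sup_{0<\varepsilon\le\varepsilon_*}\max_K\|\Phi_\varepsilon-\Phi_0\|+\sigma\qquad\text{on }[0,t_0].$$

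Since $d(0)=0$, Gronwall's inequality makes $d$ as small as we wish on $[0,t_0]$ when $\varepsilon_*$ and $\sigma$ are small. We arrange that $|x(t_0)|\le\rho/2$ and $C_1(r_{\varepsilon_*}+\sigma)\le\beta\rho/2$. Then (3.1) keeps $|x|\le\rho/2$ for $t\ge t_0$. Integrating it with Lemma 2.1 gives

$$\|x(t)\|\le C\big(e^{-\beta t}+r(t)+\delta/\sqrt{\varepsilon(t)}\big).$$

This also holds on $[0,t_0]$, where $x$ is bounded, and it implies (1.14).

*Case (ii).* By (2.13), for sufficiently small $\rho\le\eta$,

$$D^+\|Lx\|\le-\beta\|Lx\|+C_1(\tilde r+\delta)\qquad\text{whenever }\|Lx\|\le\rho. \tag{3.2}$$

Choose $t_0$ with $\|\hat\zeta(t_0)-Ly\|\le\rho/4$, and put

$$d=\|Lu_\delta-\hat\zeta\|+\sqrt\varepsilon\|u_\delta-u_0\|.$$

Since $\dot\varepsilon\le0$, (2.12) gives

$$D^+d\le C\big(d+k_{\varepsilon_*}(q_G(\hat\zeta))+\sigma\big)\qquad\text{while }d\le\eta.$$

Again $d(0)=0$. For small $\varepsilon_*$ and $\sigma$ we obtain $d\le\rho/4$ on $[0,t_0]$, and $C_1(\tilde r_{\varepsilon_*}+\sigma)\le\beta\rho/2$. Then (3.2) keeps $\|Lx\|\le\rho/2$ for $t\ge t_0$, and

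$$\|Lx(t)\|\le C(e^{-\beta t}+\tilde r(t)+\delta). \tag{3.3}$$

We insert this into (2.13). Using $\tilde r^2/\sqrt\varepsilon\le\|A\|\,b\,r$ and $\varepsilon(t)\ge\varepsilon(0)e^{-ct}$, we get

$$\|g(t)\|\le C\big(\varepsilon(0)^{-1/2}e^{-\beta t}+b(t)r(t)+\delta/\sqrt{\varepsilon(t)}\big)\qquad(t\ge t_0). \tag{3.4}$$

On $[0,t_0]$, the bound on $d$ gives $\|x\|\le C\varepsilon(0)^{-1/2}$. Integrating (2.13) from $t_0$ proves (1.14).

*A fixed schedule.* From now on constants may depend on the schedule. Since $e^{-\beta t}=o(r(t))$, (1.14) becomes

$$\|x(t)\|\le C\big(r(t)+\delta/\sqrt{\varepsilon(t)}\big). \tag{3.5}$$

For $\delta=0$ this is (1.12).

Suppose that $A$ is injective or that case (ii) holds. We claim that for $t\ge t_0$,

$$\dot x=-x+P_\varepsilon w+g,\qquad \|g\|\le o(r)+C\delta/\sqrt\varepsilon,$$

where $o(r)$ refers to $t\to\infty$ and is independent of the noise. In case (ii) this is (3.4). In case (i) use (2.9) with $P_0=0$, and (3.5). If $\delta/\sqrt\varepsilon\le r$, then $\theta\|x\|\le2C\,\theta(2Cr,\varepsilon)\,r=o(r)$. Otherwise $\theta\|x\|\le C\delta/\sqrt\varepsilon$. This proves the claim.

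Subtracting $\dot\ell=-\ell+P_\varepsilon w$ and using Lemma 2.1, we obtain

$$\|x(t)-\ell(t)\|\le o(r(t))+C\delta/\sqrt{\varepsilon(t)}. \tag{3.6}$$

For $\delta=0$, (3.6) and (2.4) give (1.13). $\square$

**Remark 3.1.** Even without (1.8), formula (2.11) gives

$$\|\dot x+x-P_\varepsilon w\|\le(C_R\|w\|+\theta)\|x\|+\delta/\sqrt\varepsilon.$$

If $c<\beta<1-C_R\|w\|$, then (3.1) holds in the original norm, and the proof of (1.12) goes through without weak continuity. Proposition 1.6(a) shows that the bound $1$ for $C_R\|w\|$ in this statement is sharp.

Now suppose, as in [12], that (1.7) holds on a ball around $y$ containing $u_0$ and that $2C_R\|w\|+c<1$. Then $\gamma\ge1-C_R\|w\|>c$. For $\|x\|\le\|w\|$, (2.5) and (2.6) give

$$\|\Phi_0(u)+x\|\le C_R\big(\tfrac12\|x\|+\|w\|\big)\|x\|\le\tfrac34\|x\|.$$

Hence the solution of (1.9) tends to $y$.

**Proof of Corollary 1.3.** The projectors $P_0(u)$ depend continuously on $u$ in norm, and $P_0(y)=0$. Since $D$ is connected, every $F'(u)$ is injective. By (1.7), all these operators have the same range. Thus $J(u):=A^{-1}F'(u)$ is a bijection of $H_1$, and it is bounded by the closed graph theorem. It is continuous in $u$ because $J(\bar u)=J(u)R(\bar u,u)$.

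By Lemma 2.2, $\Psi(u):=A^{-1}(F(u)-f)$ is well defined and has derivative $J$. Being injective, $\Psi$ is a diffeomorphism onto an open set. By hypothesis this set contains $[0,\Psi(u_0)]$. Therefore $\hat u(t)=\Psi^{-1}(e^{-t}\Psi(u_0))$ solves (1.9) and tends to $y$.

For each example we verify (1.8) and write $F=f_1+K\Psi$, where $K$ is bounded, linear and injective, and $\Psi$ is a $C^2$ diffeomorphism of $D$ onto a convex open subset of a Hilbert space. Then $F$ and $A$ are injective, $F(D)$ is convex, $D$ is connected, and (1.7) holds with $R(\bar u,u)=\Psi'(u)^{-1}\Psi'(\bar u)$.

(a) Let $X=\mathbb R\delta_0\oplus L^2(0,1)$ be the algebra with truncated convolution and unit $\delta_0$. The map $u\mapsto\partial u:=u(0)\delta_0+u'$ is an isomorphism from $H^1$ onto $X$, and

$$F(u)=1*1*(\partial u*\partial u).$$

Each $k\in L^2$ is quasinilpotent, since $\|k^{*(n+1)}\|_2\le e^\lambda\|e^{-\lambda\,\cdot}k\|_1^n\|k\|_2$ for every $\lambda>0$. Hence all elements of the half-space $X_+=\{a\delta_0+k:a>0\}$ are invertible, and the binomial series gives each of them a square root in $X_+$. This root is unique because the sum of two elements of $X_+$ is invertible. Squaring has an invertible derivative on $X_+$, so it is a diffeomorphism of $X_+$. We take $\Psi(u)=\partial u*\partial u$ and $Kk=1*1*k$. The compact embedding $H^1\subset C[0,1]$ gives (1.8).

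(b) We use the following results of [15, Chapters 2, 3 and 6]. Each $\mu_n$ is weakly sequentially continuous. The map

$$\Psi(u)=\Big(\int_0^1u,\ \Big(\mu_n(u)-n^2\pi^2-\int_0^1u\Big)_{n\ge1}\Big)$$

is a real analytic isomorphism from the symmetric potentials onto the open set of those $(a,(s_n))\in\mathbb R\times\ell^2$ for which $n^2\pi^2+a+s_n$ is strictly increasing.

This set is convex, and $K(a,(s_n))=((a+s_n)/n^2)_n$ is injective. Since $F$ is locally bounded and its components are weakly sequentially continuous, (1.8) holds.

(c) The functions $\phi\in H^2$ that have the given boundary values and are positive on $\overline{\mathcal O}$ form a convex open subset $V$ of an affine space. The map $\Theta(\phi)=(g+\Delta\phi)/\phi$ is smooth from $V$ into $L^2$, with image $D$, and

$$\Theta'(\phi)k=-\phi^{-1}(-\Delta+\Theta(\phi))k.$$

For $k\in H^2\cap H_0^1$, integration by parts gives

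$$\int_{\mathcal O}|\nabla k|^2+\Theta(\phi)k^2=\int_{\mathcal O}\phi^2|\nabla(k/\phi)|^2+gk^2/\phi.$$

So $-\Delta+\Theta(\phi):H^2\cap H_0^1\to L^2$ is injective, and hence an isomorphism by the Fredholm alternative. It follows that $\Theta$ is injective and a local diffeomorphism. Up to a translation, $\Psi=\Theta^{-1}$, and $K$ is the embedding into $L^2$.

Let $u_j\rightharpoonup y$ in a ball on which $\Theta^{-1}$ is bounded. Any subsequence of the states has a further subsequence converging weakly in $H^2$ and uniformly. Its limit solves the boundary value problem with potential $y$ and therefore equals $F(y)$. This gives (1.8). $\square$

**Proof of Corollary 1.4.** Estimate (1.14) was proved above, with constants independent of the schedule. For the stated rules, $\delta/\sqrt{\varepsilon(t_\delta)}\to0$, so $t_\delta\in I_\delta$ for small $\delta$. Since $e^{-ct}\le\varepsilon(t)/\varepsilon(0)$, the first term in (1.14) is at most

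$$\varepsilon(0)^{-1/2-\beta/c}\,\varepsilon(t_\delta)^{\beta/c}.$$

As $\beta>c$ and $\varepsilon(t_\delta)\le\delta^{2/3}$, this is $O(\varepsilon(t_\delta))$, both for fixed $\varepsilon(0)$ and for $\varepsilon(0)=1/|\ln\delta|$. The bounds on $r$ stated with (1.5) and (1.6) give the rates. $\square$

**Proof of Theorem 1.5.** In the proof of Theorem 1.1 choose $\rho$ so small that $C_R\rho\le1$ in case (i), and that $\|Lx\|\le C\|F(u)-f\|$ for $\|Lx\|\le\rho$ in case (ii).

Under the present assumptions, a point with zero residual is an equilibrium of (1.9) or (1.11), respectively. The unregularized orbit is nonconstant, so its residual never vanishes. Decreasing $\varepsilon_*$, we may therefore assume that the exact-data trajectory satisfies $F(u(t))\ne f$ on $[0,t_0]$.

*Step 1: the rule stops.* Fix $1<\tau'<\tau$. For $t\ge t_0$ in $I_\delta$, (2.10) and (3.5) in case (i), or (2.14) and (3.3) in case (ii), bound $\|BP_\varepsilon(u_\delta)w+QE\|$ by

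$$\tilde r+C\theta(\sqrt\varepsilon\,r+\delta)\qquad\text{or}\qquad C(\tilde r+\delta^2).$$

By (3.5), $\theta$ is small when $t$ is large and $\delta/\sqrt\varepsilon$ is small. So by (2.2) there are $t_1\ge t_0$ and $\sigma_1\in(0,\sigma]$ such that

$$D^+\|z\|\le-\|z\|+\tau'\delta+C\sqrt\varepsilon\,b\qquad\text{if }t\ge t_1\text{ and }\delta\le\sigma_1\sqrt{\varepsilon(t)}.$$

Up to time $t_1$ the residual is bounded independently of the noise. Lemma 2.1 yields

$$\|z(t)\|\le\tau'\delta+C_2\sqrt{\varepsilon(t)}\,b(t)\qquad\text{if }\delta\le\sigma_1\sqrt{\varepsilon(t)}. \tag{3.7}$$

For small $\delta$ define $\alpha\in(0,\varepsilon(0))$ by

$$C_2\sqrt\alpha\,b_\alpha=(\tau-\tau')\delta. \tag{3.8}$$

Then $\alpha\to0$ and $\delta/\sqrt\alpha=Cb_\alpha\to0$ as $\delta\to0$. Thus (3.7) applies when $\varepsilon(t)=\alpha$ and gives $\|z(t)\|\le\tau\delta$. Consequently $t_\delta$ exists and $\varepsilon(t_\delta)\ge\alpha$. We shall prove

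$$\|u_\delta(t_\delta)-y\|\le Cb_\alpha. \tag{3.9}$$

*Step 2: large stopping times.* Let $t=t_\delta\ge t_0$. Then $\|F(u_\delta(t))-f\|\le(\tau+1)\delta$. Hence there is $x'$ with $\|Ax'\|\le C\delta$ and $\|x'-x\|\le C\|x\|^2$: use (2.5) in case (i), and take $x'=x$ in case (ii). By (3.5) and (3.6),

$$\|\ell-x'\|\le o(r(t))+C\delta/\sqrt\alpha.$$

Now write

$$\ell=P_\alpha\ell+(A^*A+\alpha I)^{-1}A^*Ax'+(I-P_\alpha)(\ell-x').$$

From (2.3), (2.4) and (3.8) we get

$$r(t)\le\|\ell\|\le r_\alpha+C\delta/\sqrt\alpha+o(r(t))\le Cb_\alpha+o(r(t)).$$

There is therefore $t_2\ge t_0$, independent of the noise, such that $r(t_\delta)\le Cb_\alpha$ whenever $t_\delta\ge t_2$. In that event (3.5) gives (3.9).

*Step 3: stopping times below $t_2$.* We claim that the exact-data trajectory satisfies

$$\|u(t)-y\|\le C\|F(u(t))-f\|\qquad(0\le t\le t_2). \tag{3.10}$$

By compactness it suffices to check this near a time $s$ with $F(u(s))=f$. Such a time exceeds $t_0$. In case (i), (2.5), injectivity of $A$ and $C_R\rho\le1$ force $u(s)=y$. In case (ii) we have $L(u(s)-y)=0$. Moreover, (1.2) gives $P_0\dot u=-P_0(u-u_0)$, so that $u(s)-y\in N(L)^\perp$. Again $u(s)=y$.

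Thus $\dot u(s)=P_{\varepsilon(s)}w$ and $\|A\dot u(s)\|=\tilde r(s)>0$. The quotient of the two norms in (3.10) therefore has a finite limit at $s$, which proves the claim.

Gronwall's inequality gives $\|u_\delta-u\|\le C\delta$ on $[0,t_2]$ for small $\delta$. If $t_\delta\le t_2$, then (3.10) yields $\|u_\delta(t_\delta)-y\|\le C\delta\le Cb_\alpha$. This completes the proof of (3.9), and hence of convergence.

*Step 4: rates.* Under (1.5) with $\nu\le\frac12$ we have $b_\alpha\le\alpha^\nu\|v\|$. Then (3.8) gives $b_\alpha^{1+1/(2\nu)}\le C\delta$, which is the stated rate.

Under (1.6), splitting the spectral integral at $\lambda=\sqrt\alpha$ gives $b_\alpha\le C|\ln\alpha|^{-p}$. Also $b_\alpha^2\ge\alpha\|w\|^2/(\alpha+\|A\|^2)$, so (3.8) implies $\alpha\le C\delta$. Hence $b_\alpha=O(|\ln\delta|^{-p})$. $\square$

**Proof of Proposition 1.6.** (a) Let $H_1=H_2=\mathbb R\times\ell^2$ and

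$$F(a,s)=\big(a-\tfrac12\|s\|^2,\ \Sigma s\big),\qquad (\Sigma s)_n=e^{-n}s_n,\qquad y=0,\quad f=0.$$

Then $F=A\Psi$, where $A=\operatorname{diag}(1,\Sigma)$ is injective and $\Psi(a,s)=(a-\frac12\|s\|^2,s)$ is a diffeomorphism of $H_1$. Condition (1.7) holds everywhere with $C_R=1$ and

$$R(\bar u,u)(h_0,h)=(h_0-(\bar s-s,h),\,h).$$

Take $u_0=(a_0,s^0)$ with $a_0>1$ and $s_n^0=\kappa e^{-\sqrt n}$, $\kappa>0$. Its norm can be arbitrarily close to $1$, and (1.6) holds for every $p$.

Suppose that $u(t)=(a(t),s(t))\to0$ for some schedule. Put $(\lambda,\mu):=(F(u)+F'(u)\dot u)/\varepsilon$. Then (1.2) reads

$$\dot u+u-u_0=-F'(u)^*(\lambda,\mu)=(-\lambda,\ \lambda s-\Sigma\mu).$$

With $\Pi:=\varepsilon(\Sigma^2+\varepsilon I)^{-1}$, elimination of $\mu$ and $\dot a$ gives

$$\dot s=-s+\Pi(s^0+\lambda s),\qquad \lambda=\frac{a_0+\frac12\|s\|^2-(s,\Pi s^0)}{1+\varepsilon+(s,\Pi s)}.$$

Thus $\lambda$ is bounded and tends to $a_0>1$. Writing $\pi_n=\varepsilon/(\varepsilon+e^{-2n})$, we obtain from the first equation

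$$s_n(t)\ge s_n^0\exp\int_0^t(\lambda\pi_n-1)\,dt'.$$

Choose $m,k,t_0>0$ such that $\lambda(t)\,m/(m+1)\ge1+k$ for $t\ge t_0$. Since $\varepsilon(t)\ge\varepsilon(0)e^{-t}$, we have $\pi_n(t)\ge m/(m+1)$ for $t\le T_n:=2n-\ln(m/\varepsilon(0))$. For large $n$ it follows that

$$s_n(T_n)\ge C^{-1}e^{2kn-\sqrt n}\to\infty.$$

This contradicts the boundedness of a convergent trajectory.

(b) Since $V$ is convex, (2.5) and (2.7) hold on $V$. Hence $q$ is bounded on $V$. For exact data,

$$\dot z=B\Phi_\varepsilon(u)=-z+BP_\varepsilon(u)(q(u)-u+u_0).$$

By (2.3), the trajectory $u_j$ belonging to $\varepsilon_j$ satisfies

$$\|F(u_j(t))-f-e^{-t}(F(u_0)-f)\|\le C\sqrt{\varepsilon_j(0)}\qquad(t\ge0).$$

The set $F(V)$ is weakly sequentially compact and hence closed. It therefore contains $f+e^{-t}(F(u_0)-f)$ for every $t\ge0$, and also the limit $f$. $\square$
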